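# The Optimal Sample Size for the Sparse Riesz Condition with Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax theory for high-dimensional regression with interactions rests on the sparse Riesz condition (SRC). The columns of an interaction design are strongly dependent, and the sample size at which the condition holds has not been known. In this paper we first prove a general theorem. A matrix with N columns and independent bounded rows acts as a restricted isometry on s-sparse vectors, relative to its population Gram matrix, with O(s log(eN/s)) rows, provided that its sparse linear forms have a bounded moment of some order q > 2. This is the order required by a Gaussian matrix. We then determine the sample size for interaction designs: (i) random two-level designs with interactions of any fixed order satisfy the SRC at the smallest order of sample size possible for any matrix; (ii) for two-level designs, this order is the same under strong, weak and no heredity; (iii) for quadratic models with Gaussian covariates, the exact order is s log² p instead of s log p.

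*MSC:* Primary 62J05; secondary 60B20, 62K15.

*Keywords:* sparse Riesz condition, restricted isometry, interaction, heredity condition, bounded orthonormal system, sample compression.

## 1. Introduction

When a regression model has more terms than observations, most of its theory assumes that small sets of columns of the design are well conditioned. This assumption is known as the sparse Riesz condition (Zhang and Huang, 2008), or as the restricted isometry property when its constants are close to one. For N columns with independent sub-Gaussian entries, it holds at sparsity s once the sample size n is of order s log(eN/s), and no matrix does better (Foucart and Rauhut, 2013, Chapters 9 and 10).

Models with interactions fall outside this theory, because their columns are products of only p covariates. Such models are central in genetics and in factorial experiments with complex aliasing (Hamada and Wu, 1992). Ye and Yang (2018) obtained their minimax rates under strong, weak and no heredity, assuming the SRC for the full interaction matrix. They noted that the assumption forces n to be large, but did not determine when an interaction design satisfies it.

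Earlier work on this question is of two types. The first uses the product structure. Kekatos and Giannakis (2011) showed that order s² log p observations suffice for quadratic models. Nazer and Nowak (2010) studied random two-level designs, and suggested that the pattern of the interactions may affect the number of observations needed.

The second type regards the design as a sample from a bounded orthonormal system. The work of Candès and Tao (2006), Rudelson and Vershynin (2008), Bourgain (2014), Haviv and Regev (2017) and Brugiapaglia et al. (2021) leads to the sufficient order s log² s log N. Boundedness alone cannot give the Gaussian order: a randomly subsampled Hadamard matrix needs order s log s log(N/s) rows over a wide range of s (Błasiok et al., 2019).

The difficulty lies in the upper half of the SRC. The lower half follows from weak moment assumptions (Oliveira, 2016; Lecué and Mendelson, 2017). The upper half can be destroyed by a few rows on which some sparse combination of columns is very large. For one fixed set of columns, Tikhomirov (2018) controlled such rows under moment assumptions. His probability bound is only polynomial, so it cannot be combined with a union bound over supports.

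In this paper we show that boundedness and any moment of order above two together give the Gaussian order, at every sparsity level. We then obtain matching necessary and sufficient sample sizes for interaction designs. As a by-product, we obtain restricted isometries with the optimal number of rows that can be applied in time N^{1+ε}.

The rest of the paper is arranged as follows. Section 2 gives the setting, and Section 3 states the general theorem. Section 4 determines the sample size under the three heredity conditions. Section 5 presents comparisons and consequences. Section 6 treats quadratic models with dependent covariates. All proofs are in the Appendix.

## 2. Preliminaries

**Model setup.** Consider the model Y = Zβ + ε, where Z is an n × N matrix with rows z₁, …, zₙ. Its columns are divided into d blocks of sizes N₁, …, N_d.

The main example is the *interaction design of order d* built from an n × p covariate matrix X. Its k-th block consists of the $N_k=\binom pk$ pointwise products of k distinct columns of X. The design is *two-level* if all entries of X are ±1.

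Let **s** = (s₁, …, s_d), with 1 ≤ s_k ≤ N_k. A vector is **s**-sparse if it has at most s_k non-zero entries in block k, for each k. Put

$$\xi(\mathbf s)=\sum_{k=1}^d s_k\log\frac{eN_k}{s_k}.$$

With a single block we write s in place of **s**.

**Sparse Riesz condition.** The matrix Z satisfies the SRC with constants 0 < b₁ ≤ b₂ if

$$b_1\|\gamma\|_2\le n^{-1/2}\|Z\gamma\|_2\le b_2\|\gamma\|_2\qquad\text{for all $\mathbf s$-sparse }\gamma. \tag{2.1}$$

For random Z, let G = E ZᵀZ/n and define

$$\delta_{\mathbf s}=\sup\Big\{\big|n^{-1}\|Z\gamma\|_2^2-\gamma^TG\gamma\big|:\ \gamma\text{ is $\mathbf s$-sparse},\ \|\gamma\|_2=1\Big\}.$$

When G = I, this is the restricted isometry constant. In that case $\delta_{\mathbf s}\le\delta<1$ gives (2.1) with b₁² = 1 − δ and b₂² = 1 + δ.

**Heredity conditions.** Let d = 2. A vector obeys strong heredity if every non-zero interaction has two non-zero parent main effects. It obeys weak heredity if every non-zero interaction has at least one.

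Suppose there are at most r₁ main effects and r₂ interactions, and the noise is Gaussian with variance σ². Ye and Yang (2018) assume (2.1) with s_k = min(2r_k, N_k), and prove that the minimax prediction risk has order

$$\frac{\sigma^2}{n}\Big(r_1\log\frac{ep}{r_1}+r_2\log\frac{eK}{r_2}\Big). \tag{2.2}$$

Here r₂ ≤ K, and K equals $\binom{r_1}2$, r₁p or $\binom p2$ under strong, weak or no heredity, respectively.

**Notation.** Constants c and C may change from line to line. We write B₂ and B_∞ for the unit balls of ℓ₂ and ℓ_∞.

## 3. The Sparse Riesz Condition for Bounded Designs

### 3.1 Assumption

**Moment Condition (MC).** The rows z₁, …, zₙ are independent. There are q > 2 and B ≥ κ > 0 such that, for every i and every **s**-sparse unit vector γ,

$$\|z_i\|_\infty\le B\ \text{ almost surely},\qquad E|\langle z_i,\gamma\rangle|^q\le\kappa^q .$$

Nothing else is assumed about the dependence within a row.

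### 3.2 Deviation bound

**Theorem 3.1.** *Assume MC. Fix A ≥ 1 and ρ ∈ (2, 4] with ρ < q. There is a constant C, depending only on q, ρ, d and A, such that the following holds. Whenever (B/κ)² ξ(**s**) ≤ t ≤ n,*

$$P\Big(\delta_{\mathbf s}\le C\kappa^2\,(t/n)^{1-2/\rho}\Big)\ge 1-(2t)^{-A}.$$

For fixed q, B and κ, any prescribed accuracy is therefore reached with n of order ξ(**s**). If q > 4 we may take ρ = 4. The deviation is then of order √(ξ(**s**)/n), as it is for a Gaussian matrix.

**Remark 1.** Neither part of MC can be dropped. The Hadamard example in Section 1 is bounded and satisfies the moment bound with q = 2 and κ = 1. Theorem 6.2 below gives an unbounded design whose sparse linear forms have bounded moments of every fixed order. The conclusion fails in both cases.

**Remark 2.** The proof describes the large entries of Zγ by a short list of rows. From this list one reconstructs a vector that is large wherever γ is large, but is independent of all unlisted rows. Uniform convexity bounds the total cost of the list over *all magnitudes at once*. A moment above two then pays for the choice of the listed rows. Each of these two facts removes one factor log s.

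The ingredients have precedents. The split into bounded and large values follows Bourgain (1999) and Adamczak et al. (2010). Sample compression is due to Littlestone and Warmuth (1986). Minimum-norm updates and ℓ_p mistake bounds appear in Li and Long (2002) and Gentile (2003), and T. Zhang (2002) used mistake bounds to estimate covering numbers at a single scale.

## 4. Optimal Sample Size under Strong, Weak and No Heredity

We now turn to interaction designs, starting with sufficiency.

**Theorem 4.1.** *Let the entries of X be independent, with mean zero, variance one and absolute value at most B₀. Let Z be its interaction design of order d. For every A ≥ 1 there is C = C(d, B₀, A) such that, for all **s** and δ ∈ (0, 1),*

$$n\ge C\delta^{-2}\xi(\mathbf s)\quad\Longrightarrow\quad P(\delta_{\mathbf s}\le\delta)\ge1-\Big(\frac{C}{\delta^2n}\Big)^A .$$

*Here G = I, so on this event the SRC holds with b₁² = 1 − δ and b₂² = 1 + δ.*

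The order ξ(**s**) cannot be lowered by choosing the design carefully. For two-level designs, it cannot be lowered by imposing heredity either.

**Theorem 4.2.** *There is c = c(d, b₁, b₂) > 0 with the following properties.*

*(a) If every s_k ≥ 2, then any real matrix satisfying (2.1) has n ≥ c ξ(**s**).*

*(b) Let d = 2, s₁ ≥ 2 and $s_2\le\binom{s_1}2$. Suppose that a two-level interaction design satisfies (2.1) for those **s**-sparse vectors that obey strong heredity. Then n ≥ c ξ(**s**).*

Part (a) is the standard volume bound, and a version of it is noted by Ye and Yang (2018). Part (b) uses the product structure. It also covers weak and no heredity, since these classes are larger.

## 5. Comparisons and Insights

### 5.1 Detailed sample sizes

Fix the accuracy δ and the order d. Let s be the total sparsity, with N^ε ≤ s ≤ N^{1−ε}.

| Design | Earlier sufficient order | Exact order |
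|---|---|---|
| Bounded orthonormal system with a moment q > 2 | s log² s log N | s log N |
| Random two-level interaction design | s log² s log p | s log p |
| Quadratic model with Gaussian covariates | s log² s log³ p (by truncation) | s log² p |

Theorems 3.1 and 4.1 also cover s proportional to N, where the exact order is s.

### 5.2 Implications

1. The rates (2.2) hold for a random two-level design, with high probability, once the no-heredity rate is below a small multiple of σ². If that rate exceeds a large multiple of σ², no design satisfies the assumption behind (2.2). This identifies the range of that theory up to constants.

2. Heredity can lower the risk without lowering the sample size needed for the SRC. Take r₁ of order log p and r₂ of order r₁². The strong heredity rate is of order σ² log² p/n. A two-level design still needs order log³ p runs to satisfy the SRC, even on hereditary vectors alone.

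3. Restricted isometry guarantees for greedy procedures now apply to interaction designs at the optimal sample size. These include iterative hard thresholding, orthogonal matching pursuit and CoSaMP (Foucart and Rauhut, 2013, Chapter 6). The guarantees are uniform over all patterns of interactions.

4. Since q may be arbitrarily close to two, Theorem 3.1 also applies to large families of contrasts from a small factorial design. This gives the following corollary.

**Corollary 5.1.** *For all ε, δ ∈ (0, 1) there is a constant C with the following property. For all 1 ≤ s ≤ N, there is an n × N matrix Z with entries ±1 and n ≤ Cs log(eN/s), such that Z/√n has restricted isometry constant at most δ at sparsity s. Both Z and Zᵀ can be applied to a vector in CN^{1+ε} operations.*

Ailon and Rauhut (2014) obtained the optimal number of rows with the better running time O(N log N), but only for s up to about √N. Chiclana (2026) gives a recent construction, also for a restricted range of s. Corollary 5.1 has no restriction on s.

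## 6. Extension to Quadratic Models with Dependent Covariates

Let the rows of X be independent copies of a mean-zero vector x ∈ ℝᵖ with covariance Σ, where p ≥ 2. The *quadratic design* has a block of columns x_j and a block of columns x_j x_k − Σ_jk for j ≤ k. Thus N₁ = p and N₂ = p(p + 1)/2.

We say that x has *convex concentration* with constant K₀ if, for every convex 1-Lipschitz function φ and all u > 0,

$$P\big(|\varphi(x)-E\varphi(x)|\ge u\big)\le2\exp(-u^2/K_0^2).$$

This holds, for example, for bounded uniformly mixing Markov chains (Samson, 2000).

**Theorem 6.1.** *Suppose that ‖x‖_∞ ≤ B₀ and that x has convex concentration with constant K₀. Then the implication displayed in Theorem 4.1 holds for the quadratic design, with C = C(B₀, K₀, A).*

Hence the sample satisfies the SRC at the optimal sample size whenever the population Gram matrix does.

Gaussian covariates behave differently. In the next theorem all columns form one block, and s is the total sparsity.

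**Theorem 6.2.** *Let x ~ N(0, Σ) with Λ⁻¹I ⪯ Σ ⪯ ΛI, and let Z be the quadratic design. The eigenvalues of G lie between two positive constants depending only on Λ. Moreover:*

*(a) For every δ ∈ (0, 1) there is C = C(δ, Λ) such that n ≥ Cs log² p implies P(δ_s ≤ δ) ≥ 1 − C/n.*

*(b) Fix ε > 0 and let s ≤ p^{2−ε}. With probability tending to one as p → ∞, there is an s-sparse unit vector γ with ‖Zγ‖₂² ≥ c(ε, Λ) s log² p.*

In this range, the SRC with fixed constants therefore requires exactly order s log² p observations.

## Appendix A: Proof of Theorem 3.1

After dividing Z by κ, we may assume κ = 1 and B ≥ 1. The main step is the following lemma for a single block.

**Lemma 1.** *Assume MC with one block and κ = 1. Let 2 < ρ < q, A ≥ 1 and t ≥ B² s log(eN/s). With probability at least 1 − (2t)^{−A}, for all M > 0 and all s-sparse γ ∈ B₂,*

$$\sum_{i=1}^n\langle z_i,\gamma\rangle^2\,\mathbf 1\{|\langle z_i,\gamma\rangle|\ge M\}\le C\big(t+nM^{2-\rho}\big),$$

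*where C = C(q, ρ, A).*

### A.1 Codes

Let 𝒦 be the convex hull of the s-sparse vectors in B₂. By convexity,

$$E|\langle z_i,g\rangle|^q\le1\qquad\text{for all }g\in\mathcal K. \tag{A.1}$$

Put ν′ = 2 log(eN/s) ≥ 2, and let ν = ν′/(ν′ − 1) ∈ (1, 2] be its conjugate exponent. Then

$$\|z_i\|_{\nu'}\le BN^{1/\nu'},\qquad \|g\|_\nu\le s^{1/2-1/\nu'}\quad(g\in\mathcal K). \tag{A.2}$$

The function ½‖·‖_ν² is (ν − 1)-strongly convex with respect to ‖·‖_ν (Ball, Carlen and Lieb, 1994). Consequently, if g minimizes ‖·‖_ν over a convex set that contains g′, then

$$(\nu-1)\|g'-g\|_\nu^2\le\|g'\|_\nu^2-\|g\|_\nu^2. \tag{A.3}$$

A *code* J is a set of triples (i, η, l), where the row indices i are distinct, η ∈ {−1, 1}, and the level l is a positive integer. Let λ(J) be the sum of the levels in J. Define g_J as the unique minimizer of ‖g‖_ν over

$$\{g\in\mathcal K:\ \eta\langle z_i,g\rangle\ge2^l\ \text{ for all }(i,\eta,l)\in J\},$$

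and set g_J = 0 if this set is empty. For a fixed code J, the vector g_J depends only on the rows listed in J. Finally, put

$$Y_l(J)=\#\{i\text{ not listed in }J:\ |\langle z_i,g_J\rangle|\ge2^{l-1}\}.$$

### A.2 Encoding a sparse vector

This step is deterministic. Fix an s-sparse γ ∈ B₂, and note that |⟨z_i, γ⟩| ≤ B√s. Let l* = ⌊log₂(B√s)⌋. If l* = 0, all these values are below 2 and Lemma 1 is immediate. We therefore assume l* ≥ 1.

Start with J = ∅. For l = l*, l* − 1, …, 1, repeat the following operation for as long as possible:

> Find i with |⟨z_i, γ⟩| ≥ 2^l and |⟨z_i, g_J⟩| < 2^{l−1}. Add the triple (i, sign⟨z_i, γ⟩, l) to J.

The vector γ satisfies every constraint that is added, so the feasible set is never empty. A row already listed has |⟨z_i, g_J⟩| ≥ 2^l and cannot be selected again. The procedure therefore terminates.

Let m_l be the number of triples added at level l, and let J_l be the code at the end of that level. Each addition at level l changes ⟨z_i, g_J⟩ by at least 2^{l−1}. By Hölder's inequality and (A.2), it moves g_J by at least 2^{l−1}/(BN^{1/ν′}) in ‖·‖_ν.

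The feasible sets are nested, so (A.3) telescopes over all additions at all levels. Since 1/(ν − 1) ≤ ν′ and (N/s)^{2/ν′} ≤ e, we obtain

$$\sum_{l=1}^{l^*}m_l4^{l-1}\le\nu'B^2N^{2/\nu'}s^{1-2/\nu'}\le2e\,t. \tag{A.4}$$

All levels in J_l are at least l, so |J_l| ≤ λ(J_l)/l. The stopping rule gives

$$n_l:=\#\{i:|\langle z_i,\gamma\rangle|\ge2^l\}\le\frac{\lambda(J_l)}{l}+Y_l(J_l),\qquad\lambda(J_l)=\sum_{k\ge l}k\,m_k. \tag{A.5}$$

### A.3 A bound for all codes

Fix l and a code J. Conditionally on the listed rows, Y_l(J) is a sum of independent indicators. By (A.1), each has probability at most 2^{−q(l−1)}. Hence

$$E\,2^{(q-\rho)l\,Y_l(J)}\le\big(1+2^{(q-\rho)l}\,2^{-q(l-1)}\big)^n\le\exp\big(2^qn2^{-\rho l}\big).$$

Let 𝒥_l be the set of codes whose levels are all at least l. Each row is either unlisted or is given a sign and a level. Therefore

$$\sum_{J\in\mathcal J_l}2^{-q\lambda(J)}=\Big(1+2\sum_{k\ge l}2^{-qk}\Big)^n\le\exp\big(3n2^{-\rho l}\big).$$

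Combining the two bounds,

$$E\sum_{J\in\mathcal J_l}2^{(q-\rho)l\,Y_l(J)-q\lambda(J)}\le\exp\big(Cn2^{-\rho l}\big).$$

Let u = (A + 1) log(2t), and apply Markov's inequality for each l ≤ l*. With probability at least 1 − l* e^{−u} ≥ 1 − (2t)^{−A},

$$l\,Y_l(J)\le C\big(\lambda(J)+n2^{-\rho l}+u\big)\qquad\text{for all }1\le l\le l^*,\ J\in\mathcal J_l. \tag{A.6}$$

This event does not depend on γ.

### A.4 Proof of Lemma 1

On the event (A.6), inequality (A.5) gives, for every γ,

$$n_l\le C\Big(\frac1l\sum_{k\ge l}k\,m_k+n2^{-\rho l}+\frac ul\Big).$$

Let M ≥ 2 and l₀ = ⌊log₂ M⌋. The sum in Lemma 1 is at most $\sum_{l=l_0}^{l^*}4^{l+1}n_l$. Since $\sum_{l=1}^k4^l/l\le C4^k/k$ and ρ > 2, this is at most

$$C\Big(\sum_k m_k4^k+n2^{(2-\rho)l_0}+u\,\frac{4^{l^*}}{l^*}\Big).$$

The first term is at most Ct by (A.4), and the second is at most CnM^{2−ρ}. For the third, note that 4 ≤ 4^{l*} ≤ t and that y ↦ 4^y/y is increasing on [1, ∞). Thus 4^{l*}/l* ≤ 2t/log₂ t, and the third term is at most Ct.

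For M < 2, use the bound at M = 2 and add 4n, which is at most CnM^{2−ρ}. ∎

### A.5 Completion of the proof

Write ξ = ξ(**s**). There are at most e^ξ maximal supports, each of size Σ_k s_k ≤ ξ. Choose a ¼-net of the unit sphere on each support, with at most 9^ξ points. The union 𝒩 of these nets has at most e^{4ξ} points. The usual net bound for quadratic forms gives

$$\delta_{\mathbf s}\le2\max_{\gamma\in\mathcal N}\Big|\frac1n\sum_i(f_i^2-Ef_i^2)\Big|,\qquad f_i=\langle z_i,\gamma\rangle. \tag{A.7}$$

Set M = (n/t)^{1/ρ} ≥ 1, and split f_i² according to whether |f_i| < M.

*Bounded values.* The variables f_i² **1**{|f_i| < M} are bounded by M². Their second moments are at most M^{4−ρ}, because E|f_i|^ρ ≤ 1. Apply Bernstein's inequality with exponent 4ξ + A log(2t) + log 4 ≤ Ct. With probability at least 1 − ½(2t)^{−A}, for all γ ∈ 𝒩, their centered average has absolute value at most

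$$C\Big(\sqrt{M^{4-\rho}\,t/n}+M^2t/n\Big)=2CM^{2-\rho}.$$

*Large values.* Their expectation is at most M^{2−ρ}. To bound their empirical average, write f_i = Σ_k f_{ik} according to the blocks. Then

$$f_i^2\,\mathbf 1\{|f_i|\ge M\}\le d^2\sum_kf_{ik}^2\,\mathbf 1\{|f_{ik}|\ge M/d\}.$$

Apply Lemma 1 to each block, with A + log₂(2d) in place of A. With probability at least 1 − ½(2t)^{−A}, the average of the left side is at most C(t/n + M^{2−ρ}) ≤ CM^{2−ρ} for every γ.

Since M^{2−ρ} = (t/n)^{1−2/ρ}, the theorem follows from (A.7). ∎

## Appendix B: Proofs of Theorem 4.1, Corollary 5.1 and Theorem 6.1

**Proof of Theorem 4.1.** Distinct products of the covariates are orthonormal, so G = I.

We use the hypercontractive inequality (O'Donnell, 2014, Chapter 10). A multilinear polynomial f of degree at most d in independent variables with mean zero, variance one and L_q norm at most B₀ satisfies

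$$\|f\|_{L_q}\le\big(2B_0\sqrt{q-1}\big)^d\|f\|_{L_2}.$$

Thus MC holds with q = 6 and B = κ = (2√5 B₀)^d. Apply Theorem 3.1 with ρ = 4 and t = δ²n/C, for a sufficiently large C. ∎

**Proof of Corollary 5.1.** We use the Λ(q) theorem of Bourgain (1989). For q > 2, any P orthogonal functions bounded by one on a probability space contain a subfamily (φ_j) of size at least P^{2/q} such that ‖Σ_j γ_j φ_j‖_{L_q} ≤ C(q)‖γ‖₂ for all γ.

Take q = 2 + ε, and let P = 2^p be the least power of two that is at least N^{q/2}. Apply the theorem to the P monomials on {−1, 1}^p, and retain N members of the subfamily. Let Z consist of their values at n independent uniform points.

Then G = I and MC holds. By Theorem 3.1 with ρ = 2 + ε/2, we have δ_s ≤ δ with positive probability for some n ≤ Cs log(eN/s) ≤ CN. The fast Walsh–Hadamard transform applies Z or Zᵀ in O(P log P + n) = O(N^{1+ε}) operations. ∎

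**Proof of Theorem 6.1.** Convex concentration makes every linear form of x sub-Gaussian. Adamczak (2015) proved that it also implies, for every matrix Γ,

$$P\big(|x^T\Gamma x-Ex^T\Gamma x|\ge u\big)\le2\exp\Big(-c\min\Big\{\frac{u^2}{K_0^4\|\Gamma\|_F^2},\ \frac{u}{K_0^2\|\Gamma\|_{op}}\Big\}\Big).$$

Integrating these tails gives ‖⟨z_i, γ⟩‖_{L₆} ≤ C(K₀)‖γ‖₂. The entries of Z are bounded by max(B₀, 2B₀²). Hence MC holds with q = 6, and we conclude as in Theorem 4.1. ∎

## Appendix C: Proof of Theorem 4.2

**Part (a).** It suffices to treat one block, of size N and sparsity s ≥ 2. The lower inequality in (2.1) gives n ≥ s.

Put k = ⌊s/2⌋. There are at least (N/(4k))^{k/2} sets of size k whose pairwise intersections have size less than k/2 (Foucart and Rauhut, 2013, Lemma 10.12). Their normalized indicator vectors are 1-separated, and their differences are s-sparse.

Under Z/√n these vectors become b₁-separated points in a ball of radius b₂ in ℝⁿ. Comparing volumes gives

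$$\frac k2\log\frac N{4k}\le n\log\Big(1+\frac{2b_2}{b_1}\Big).$$

Together with n ≥ s, this yields n ≥ cs log(eN/s).

**Part (b).** Vectors without interactions obey strong heredity. By part (a),

$$n\ge cs_1\log(ep/s_1). \tag{C.1}$$

Let k be the least integer with $\binom k2\ge s_2$. Then k ≤ s₁ and k² ≤ 9s₂. Put m = max(1, ⌊log₂(p/k)⌋), so that log(eN₂/s₂) ≤ Cm, and let m′ = min(m, n).

If m′ ≥ 2, then p2^{−m′} ≥ k. By the pigeonhole principle, some k columns of X coincide on the first m′ rows. If m′ = 1, take any k columns. In both cases, the first m′ rows of Z agree on all interactions among the chosen columns.

Let γ equal this common sign pattern on s₂ of those interactions, and zero elsewhere. Then ‖γ‖₂² = s₂ and ‖Zγ‖₂² ≥ m′s₂². Giving the k main effects arbitrarily small non-zero values makes γ strongly hereditary. By continuity, (2.1) gives

$$m's_2\le b_2^2n .$$

If m′ = m, this shows s₂ log(eN₂/s₂) ≤ Cn. If m′ = n, then s₂ ≤ b₂², and so s₂ log(eN₂/s₂) ≤ 2b₂² log(ep) ≤ Cn by (C.1). Adding (C.1) completes the proof. ∎

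## Appendix D: Proof of Theorem 6.2

Linear forms and centered quadratic forms of x are uncorrelated. For symmetric Γ we have Var(xᵀΓx) = 2‖Σ^{1/2}ΓΣ^{1/2}‖_F². These two facts give the statement about G.

Truncation followed by Theorem 3.1 would lose one logarithm in part (a), so we use a separate argument. Put L = log(enp) and h(m) = m log(en/m). The function h is increasing on [1, n]. Constants below depend only on Λ unless stated otherwise.

**Lemma 2.** *With probability at least 1 − C/n, for every 1 ≤ m ≤ n, every m-sparse unit vector a ∈ ℝⁿ and every s-sparse unit vector γ,*

$$a^TZ\gamma\le C\big(\sqrt s\,L+\sqrt m\,\log(en/m)\big).$$

### D.1 Proof of Lemma 2

Let U and V be independent copies of X. We first show that, with probability at least 1 − C/n, for all such m and a,

$$U^T\mathrm{diag}(a)V\in CL\,B_\infty+C\sqrt m\,\log(en/m)\,B_2. \tag{D.1}$$

Here matrices are regarded as vectors.

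*Step 1: Linear terms.* A net argument and a union bound show that, with probability at least 1 − 1/n, every submatrix of V with rows T and columns S satisfies

$$\|V_{T,S}\|_{op}\le C_0\big(\sqrt{|S|L}+\sqrt{h(|T|)}\big). \tag{D.2}$$

Put R = C₁√L, with C₁ ≥ 2C₀ large. On this event, all entries of V are at most R in absolute value.

For a k-sparse unit vector v, let S be the set of entries of Vᵀv that exceed R in absolute value. Then C₀√(|S|L) ≤ ½‖(Vᵀv)_S‖₂, so (D.2) gives ‖(Vᵀv)_S‖₂ ≤ 2C₀√h(k). Thus, for every k-sparse v,

$$V^Tv\in\|v\|_2\big(RB_\infty+2C_0\sqrt{h(k)}\,B_2\big). \tag{D.3}$$

We condition on such a V.

*Step 2: Reduction to patterns.* A *pattern* consists of:

- disjoint row sets T₀, T₁, … with |T_l| ≤ 2^l ≤ n;
- a sign for each row in these sets;
- numbers α_l ∈ {0, 1/n, …, 1} with Σ_l α_l² ≤ 8.

It represents the vector with entries a_i = ±α_l 2^{−l/2} on T_l, and zero elsewhere.

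Given an m-sparse unit vector, sort its non-zero entries by decreasing absolute value. Let T_l contain those of ranks 2^l, …, 2^{l+1} − 1. Let α_l be 2^{l/2} times the largest absolute value on T_l, rounded up to a multiple of 1/n. Then Σ_l α_l² ≤ 8, and the vector is a convex combination of the patterns obtained by varying the signs.

It therefore suffices to prove (D.1) for patterns whose levels satisfy 2^l ≤ m. The number of possible initial segments of a pattern, up to level l, is at most

$$\exp\Big(C\sum_{k\le l}h(2^k)\Big)\le\exp\big(Ch(2^l)\big). \tag{D.4}$$

*Step 3: Successive projections.* For each pattern, we build a modification Ū of U on T₀, T₁, … in turn. Suppose that Ū has been defined on the levels below l, and put

$$H_{jk}=\sum_{i\in T_0\cup\dots\cup T_{l-1}}a_i\bar U_{ij}V_{ik}.$$

Let 𝒞 be the set of matrices W, indexed by T_l × {1, …, p}, whose entries lie in [−R, R] and which satisfy

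$$\sum_{j,k}\cosh\Big(H_{jk}+\sum_{i\in T_l}a_iW_{ij}V_{ik}\Big)\le4e^{\Lambda R^2\alpha_l^2/2}\sum_{j,k}\cosh H_{jk}. \tag{D.5}$$

This set is closed and convex. It depends only on V, on the pattern up to level l, and on the rows of U at earlier levels.

Condition on those earlier rows and take $W=U_{T_l}$. Each inner sum in (D.5) is then centered Gaussian with variance at most ΛR²α_l². By Markov's inequality, (D.5) holds with probability at least ¾. The entry bound also holds with probability at least ¾. Hence $P(U_{T_l}\in\mathcal C)\ge\frac12$.

Define $\bar U_{T_l}$ as the Euclidean projection of $U_{T_l}$ onto 𝒞. By the Gaussian isoperimetric inequality, the distance moved exceeds y with probability at most exp(−y²/(2Λ)).

Write D = U − Ū. By (D.4) and a union bound, with probability at least 1 − C/n, for all patterns and all their levels,

$$\|D_{T_l}\|_F^2\le Ch(2^l),\qquad|D_{ij}|\le2R. \tag{D.6}$$

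There are at most 1 + log₂ n levels. Iterating (D.5) from H = 0 shows that the final sum of hyperbolic cosines is at most 4n²p² exp(4ΛR²). Therefore

$$\bar U^T\mathrm{diag}(a)V\in CL\,B_\infty. \tag{D.7}$$

*Step 4: The effect of the modification.* Put

$$w_{jl}=\log(en/2^l)\sum_{i\in T_l}D_{ij}^2,\qquad w_j=\sum_lw_{jl}.$$

By (D.6),

$$\sum_jw_j\le C\sum_{2^l\le m}2^l\log^2(en/2^l)\le Cm\log^2(en/m). \tag{D.8}$$

Row j of Dᵀdiag(a)V is Vᵀv, where v_i = a_i D_ij. We claim that

$$V^Tv\in CR^2B_\infty+C\sqrt{w_j}\,B_2. \tag{D.9}$$

We may assume w_j > 0. The levels with R²h(2^l) ≤ w_j form an initial segment. If this segment is non-empty, let l₁ be its last level. The part of v on the segment has norm at most CR and fewer than $2^{l_1+1}$ non-zero entries. By (D.3), its image lies in a set of the form (D.9).

At each remaining level, the part of v on T_l has norm

$$\alpha_l\sqrt{w_{jl}/h(2^l)}\le R\,\alpha_l\sqrt{w_{jl}/w_j}.$$

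Apply (D.3) to each of these parts. The ℓ₂ radii add up to at most $C\sum_l\alpha_l\sqrt{w_{jl}}$, and the ℓ_∞ radii add up to at most $R^2\sum_l\alpha_l\sqrt{w_{jl}/w_j}$. By the Cauchy–Schwarz inequality, these sums are at most C√w_j and CR², respectively. This proves (D.9).

Combining (D.7), (D.8) and (D.9) gives (D.1).

*Step 5: Decoupling.* Let X′ be an independent copy of X, with quadratic design Z′. Take U = (X + X′)/√2 and V = (X − X′)/√2. These are independent copies of X, and

$$X_{ij}X_{ik}-X'_{ij}X'_{ik}=U_{ij}V_{ik}+V_{ij}U_{ik}.$$

Thus (D.1) gives the bound of the lemma for aᵀ(Z − Z′)γ, for all γ supported on the second-order terms.

Suppose that Z violates this bound with a sufficiently enlarged constant. Choose a violating triple (m, a, γ) as a function of X. Given X, the variable aᵀZ′γ has mean zero and bounded variance, so it is bounded by a constant with probability at least ½. In that case (D.1) fails. A violation therefore has probability at most 2C/n.

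Finally, the main effects are covered by (D.2) applied to X. ∎

### D.2 Proof of part (a)

Use the net in (A.7), which has at most exp(Cs log p) points. Gaussian hypercontractivity gives Ef_i⁴ ≤ C₂. Let M be a large constant and put m = ⌈2C₂M⁻⁴n⌉.

Suppose that n ≥ C(M, δ) s log p. By Hoeffding's inequality and a union bound, the following hold for all points of the net, with probability at least 1 − exp(−c(M, δ)n):

- the centered average of f_i² **1**{|f_i| < M} has absolute value at most δ/4;
- at most m indices satisfy |f_i| ≥ M.

Apply Lemma 2 to those indices, and note that E f_i² **1**{|f_i| ≥ M} ≤ C₂M⁻². We obtain

$$\delta_s\le\frac\delta2+C\Big(M^{-2}+\frac mn\log^2\frac{en}m+\frac{sL^2}n\Big).$$

First choose M large in terms of δ. Since s ≤ 2p², we have L ≤ C log p + log(n/s). The right side is therefore at most δ once n ≥ C(δ, Λ) s log² p. ∎

### D.3 Proof of part (b)

Write the first row of X as Λ^{−1/2}g + y, where g is standard Gaussian and independent of y. Let u² = c log p, with c = c(ε, Λ) small. Given y, the events |X₁ⱼ| ≥ u are independent. For large p, each has probability at least p^{−ε/4}.

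Put k = ⌈√(2s)⌉ = O(p^{1−ε/2}). With probability tending to one, at least k of these events occur. The corresponding covariates generate at least s second-order terms, each of which has absolute value at least u² − Λ in the first row.

Take γ to be the unit vector proportional to the first row of Z on s of these terms. Then ‖Zγ‖₂² ≥ s(u² − Λ)² ≥ cs log² p. ∎
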